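# Worst-case optimality of the VPMHSS condition number among sparse positive definite preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract** For complex symmetric systems $(W+iT)x=b$ with $T$ and $\epsilon T+W$ positive definite, the VPMHSS preconditioner has the sparsity of the data and gives a condition number of at most $\kappa_*$, where $\kappa_*\sim2\epsilon$ for large $\epsilon$. We prove that in the worst case no sparse Hermitian positive definite matrix does better, whatever its pattern and entries. For fixed $\epsilon\ge0$ and $0<\gamma<1$, we construct systems of arbitrarily large order $n$, with at most 33 nonzeros per row, for which attaining $(1-\gamma)\kappa_*$ requires $\Omega(n^2/\log^6n)$ nonzeros. Versions with smaller constants or sparsity thresholds cover block diagonal preconditioners, sparse factors and the removal of outliers. For real symmetric indefinite matrices we prove a square-root barrier. For $0<\alpha<1/12$, there are such matrices, equally sparse and with condition number $n^{2\alpha+o(1)}$, for which every positive definite preconditioner with at most $n^{3/2-6\alpha-o(1)}$ nonzeros leaves a condition number of at least $n^{\alpha-o(1)}$. The exponent $\alpha$ is sharp.

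**Keywords** Complex symmetric linear system · VPMHSS method · Symmetric indefinite matrix · Sparse preconditioner · Lower bound

## 1 Introduction

We study the preconditioning of the linear system
$$Ax=b,\qquad A=W+iT,\tag{1}$$
where $W,T\in\mathbb R^{n\times n}$ are sparse and symmetric and, for some $\epsilon\ge0$,
$$T\succ0,\qquad M:=\epsilon T+W\succ0 .\tag{2}$$
The number $\epsilon$ measures how indefinite $W$ may be. Such systems describe damped vibrations and time-periodic control problems.

For $\epsilon=0$, the PMHSS method of Bai, Benzi and Chen [1] leads to the symmetric positive definite (SPD) preconditioner $W+T$. Zheng, Zeng and Zhang [18] extended it to $\epsilon>0$. With their recommended parameters, the resulting VPMHSS preconditioner is a scalar multiple of $M+\sqrt{1+\epsilon^2}\,T$. Their aim was to solve only sparse SPD subsystems, and so to avoid the fill caused by the matrix $\alpha T+W^2$ in the block preconditioners of [15, 17]. Block preconditioners for (1) are still being developed [13].

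For a Hermitian positive definite (HPD) matrix $P$, let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $P^{-1/2}AP^{-1/2}$, and put
$$\kappa(A,P)=\sigma_1/\sigma_n .$$
A preconditioner is called parameter-robust when this quantity is bounded independently of the parameters [14, 19]. System (1) has the real symmetric form
$$\mathcal A\begin{pmatrix}\operatorname{Re}x\\ \operatorname{Im}x\end{pmatrix}=\begin{pmatrix}\operatorname{Im}b\\ \operatorname{Re}b\end{pmatrix},\qquad \mathcal A=\begin{pmatrix}T&W\\W&-T\end{pmatrix}.$$
For real $P$, the eigenvalues of $\operatorname{diag}(P,P)^{-1}\mathcal A$ are $\pm\sigma_j$. Thus $\kappa(A,P)$ also governs the standard MINRES estimate.

To evaluate VPMHSS, set
$$\theta=\frac\pi2+\arctan\epsilon,\qquad t=\tan\frac\theta2=\epsilon+\sqrt{1+\epsilon^2},\qquad \kappa_*=\sqrt{1+t^2},$$
and write $A=e^{i\theta/2}(H+iS)$ with $H,S$ real symmetric. Then
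$$T=\frac{tH+S}{\kappa_*},\qquad M=\frac{\kappa_*(tH-S)}{2t},\qquad M+\sqrt{1+\epsilon^2}\,T=\kappa_*H.\tag{3}$$
So $H$ is the VPMHSS preconditioner, and (2) says that $\tilde S=H^{-1/2}SH^{-1/2}$ has norm less than $t$. Hence
$$\kappa(A,H)\le\kappa_* .\tag{4}$$
This bound grows like $2\epsilon$. On the other hand, the generally dense SPD matrix $H^{1/2}(I+\tilde S^2)^{1/2}H^{1/2}$ gives condition number 1. Is the growth in (4) caused by the special form of $H$, or is it the price of sparsity?

The same question arises for a real symmetric indefinite matrix $W$. Ideal SPD preconditioners can be obtained from an indefinite factorization [7] or from the absolute value $|W|$ [16], but they are generally not sparse. For graph Laplacians, even dense matrices have spectral approximations with $O(n)$ nonzeros [2], so one might hope to sparsify these ideal preconditioners too.

Optimal preconditioners with prescribed structure have been studied for definite problems [8, 10]. The recent lower bounds in [4, 5] concern algorithms that see a matrix only through products with vectors. They do not restrict a preconditioner built from the entries. We are not aware of a published lower bound for the questions above that allows every sparsity pattern and every choice of entries.

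In this paper we prove such bounds for explicit matrices with at most 33 nonzeros per row.

* For fixed $\epsilon$ and $\gamma$, improving (4) by the factor $1-\gamma$ can require an HPD preconditioner with $\Omega(n^2/\log^6n)$ nonzeros (Theorem 3.1). Thus the constant $\kappa_*$ is exactly optimal in the worst case, and no sparse HPD preconditioner is parameter-robust on the class (2). For $\epsilon=0$, the PMHSS constant $\sqrt2$ is optimal in the same sense.
* For real symmetric matrices with a bounded number of nonzeros per row, a sparse SPD preconditioner can always reduce the condition number to its square root. In the worst case it can do no more, up to logarithmic factors, below an explicit superlinear threshold on the number of nonzeros (Theorem 4.1).

These are statements about condition numbers and explicit matrices $P$. The hard examples are constructed for the purpose and are not discretized differential equations.

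The construction uses several known ideas: the four-cycle obstruction to positive definite completion [9], mutually unbiased bases [3], and the conjugation of a path Laplacian by successive gates [11]. The estimates use the flatness of Hadamard matrices, as in uncertainty principles [6] and bounded-entry matrix rigidity [12].

The paper is arranged as follows. Section 2 gives the construction. Section 3 treats the complex symmetric system, and Section 4 the real symmetric one. Section 5 describes the limits of the results.

## 2 The construction

We write $X[y]=y^*Xy$ and $\operatorname{Her}X=(X+X^*)/2$. The symbol $\operatorname{nnz}(X)$ denotes the number of nonzeros, $\|X\|$ the spectral norm, and $|y|$ the Euclidean norm. Logarithms have base 2. Fix an integer $\ell\ge3$ and put
$$N=4(\ell+1),\qquad m=16^\ell,\qquad n=Nm .$$
Then $16\le N\le\log n$.

We first define matrices of order $N$ on a ring made of four arcs. A good preconditioner will have to couple opposite arcs. We then replace each node by $m$ unknowns, in bases that change gradually around the ring. Neighbouring nodes remain sparsely coupled, while a coupling of opposite arcs is spread over $m^2$ entries.

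The nodes are the pairs $(j,s)$ with $j\in\mathbb Z_4=\{1,2,3,4\}$ and $0\le s\le\ell$. Those with the same $j$ form arc $j$. Define real symmetric matrices $E,C,D$ by
$$E[y]=\frac12\sum_j\big(|y_{j,0}|^2+|y_{j,\ell}|^2\big),\qquad C[y]=\sum_j\operatorname{Re}\big(\bar y_{j,\ell}\,y_{j+1,0}\big),$$
$$D[y]=\sum_j\sum_{s=0}^{\ell-1}|y_{j,s+1}-y_{j,s}|^2 .$$
Let $v_1,\dots,v_4\in\mathbb R^N$ be constant on each arc, with values
$$(1,1,1,1),\qquad(1,-1,1,-1),\qquad(1,1,-1,-1),\qquad(1,-1,-1,1),$$
respectively. Put $V_k=v_kv_k^T$ and
$$Y=V_1+V_2-V_3-V_4 .$$
The $v_k$ are orthogonal, so $\|V_k\|=\|Y\|=N$. Direct inspection shows that $Y_{ab}=4$ if the nodes $a,b$ lie on opposite arcs, and $Y_{ab}=0$ otherwise.

**Lemma 2.1** *The following statements hold.*

1. $0\preceq E\preceq\frac12I$, $\ 0\preceq D\preceq4I$, *and* $|y^*Cx|^2\le E[y]E[x]$ *for all* $x,y$.
2. $Dv_k=0$, $\ E[v_k]=4$, *and* $v_k^TEv_{k'}=0$ *for* $k\ne k'$. *Also* $Cv_1=Ev_1$ *and* $Cv_2=-Ev_2$.
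3. *For* $k=3,4$ *and all* $y$, $\ |y^*Cv_k|^2\le\ell D[y]$. *In particular,* $C[v_k]=0$ *and* $v_3^TCv_4=0$.
4. $|y|^2\le(\ell+1)(2E[y]+\ell D[y])$ *for all* $y$.

*Proof* Statements 1 and 2 follow from the definitions and the Cauchy–Schwarz inequality. For statement 3, the arc values $\xi_j$ of $v_k$ satisfy $\xi_{j-1}=-\xi_{j+1}$. Hence
$$y^*Cv_k=\frac12\sum_j\xi_{j+1}(\bar y_{j,\ell}-\bar y_{j,0}),$$
whose squared modulus is at most $\sum_j|y_{j,\ell}-y_{j,0}|^2\le\ell D[y]$.

For statement 4, estimate $y_{j,s}$ from each end of its arc and average the two bounds. This gives
$$|y_{j,s}|^2\le|y_{j,0}|^2+|y_{j,\ell}|^2+\ell\sum_{s'=0}^{\ell-1}|y_{j,s'+1}-y_{j,s'}|^2 .$$
Now sum over $j$ and $s$. ∎

Next we choose the bases. Index $\mathbb R^{16}$ by $z=(p,q)\in\mathbb F_2^2\times\mathbb F_2^2$, and let $F$ be the orthogonal matrix with entries $\frac14(-1)^{z\cdot z'}$. Over $\mathbb F_2$, take
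$$\Gamma_1=0,\qquad\Gamma_2=I,\qquad\Gamma_3=\begin{pmatrix}0&1\\1&1\end{pmatrix}.$$
Set $Q_j=F\operatorname{diag}\big((-1)^{p^T\Gamma_jq}\big)$ for $j=1,2,3$, and $Q_4=I$.

For $j\ne k$, every entry of $Q_jQ_k^T$ equals $\pm\frac14$. This is clear if one index is 4. Otherwise the entry has the form
$$\frac1{16}\sum_{p,q}(-1)^{p^T(\Gamma_j+\Gamma_k)q+p\cdot p'+q\cdot q'} .$$
Since $\Gamma_j+\Gamma_k$ is invertible, the sum over $p$ vanishes for all but one $q$, for which it equals $\pm4$.

Attach to the node $a=(j,s)$ the orthogonal matrix
$$B_a=Q_{j+1}^{\otimes s}\otimes Q_j^{\otimes(\ell-s)}\in\mathbb R^{m\times m}.$$
For $X\in\mathbb C^{N\times N}$, let $\widehat X\in\mathbb C^{n\times n}$ have the blocks $X_{ab}B_aB_b^T$. Thus $\widehat X$ is obtained from $X\otimes I_m$ by a fixed orthogonal similarity. The map $X\mapsto\widehat X$ preserves products, adjoints, spectral norms and semidefinite inequalities. Moreover,
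$$\operatorname{tr}(\widehat X\,\widehat V_k)=m\,X[v_k].\tag{5}$$

**Lemma 2.2** *Every linear combination of $\widehat E,\widehat C,\widehat D$ has at most 33 nonzeros per row. For every Hermitian $X$ of order $n$,*
$$|\operatorname{tr}(X\widehat Y)|\le\frac4{\sqrt m}\sum_{x,y}|X_{xy}| .\tag{6}$$
*If $X\succeq0$ has at most $d$ nonzeros per row, then*
$$|\operatorname{tr}(X\widehat Y)|\le\frac{4d}{\sqrt m}\operatorname{tr}X .\tag{7}$$

*Proof* The matrices $E,C,D$ couple each node only to itself and its two neighbours on the ring. For neighbours $a,b$, the matrices $B_a$ and $B_b$ differ in at most one Kronecker factor. So $B_aB_b^T$ has at most 16 nonzeros per row, which gives the count $1+16+16$.

If $a$ is on arc $j$ and $b$ on arc $j+2$, each Kronecker factor of $B_aB_b^T$ is $Q_kQ_{k'}^T$ with $k\in\{j,j+1\}$ and $k'\in\{j+2,j+3\}$. All entries of $B_aB_b^T$ are therefore $\pm m^{-1/2}$, and (6) follows. For (7), use $|X_{xy}|\le(X_{xx}+X_{yy})/2$. ∎

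We shall also discard exceptional rows. If $X'$ is obtained from $X$ by setting $h$ rows and the corresponding columns to zero, then $X-X'$ is a sum of two matrices of rank at most $h$ and norm at most $\|X\|$. Therefore
$$|\operatorname{tr}((X-X')\widehat V_k)|\le2hN\|X\| .\tag{8}$$

## 3 Spectral properties of the preconditioned matrices

Fix $\epsilon\ge0$ and $0<\gamma<1$, and put
$$\rho=1-\frac\gamma4,\qquad\Lambda=\frac{\kappa_*^2\ell}\gamma,\qquad\beta=\frac{N\kappa_*^3}\gamma,\qquad\eta=\frac{\gamma^2}{\kappa_*^2\log^3n}.$$
Since $N\le\log n$, we have
$$\beta N\eta n\le\gamma\kappa_*m.\tag{9}$$
Let $K_\nu=E+\Lambda D+\nu C$. By Lemma 2.1,
$$K_\nu\succeq\frac\gamma4E+\Lambda D\succ0\qquad(|\nu|\le\rho).\tag{10}$$
Throughout this section,
$$A=W+iT=\widehat{A_0},\qquad A_0=e^{i\theta/2}(K_0+i\rho tC).\tag{11}$$
Then $H=\widehat K_0$, and (3) gives $T=(t/\kappa_*)\widehat K_\rho$ and $M=(\kappa_*/2)\widehat K_{-\rho}$. Hence (2) holds, and $W,T$ have at most 33 nonzeros per row. Testing with $v_1$ and $v_2$ shows that $W$ is indefinite when $\rho t^2>1$, in particular for $\epsilon\ge1$.

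The first lemma turns information on singular values into matrix inequalities.

**Lemma 3.1** *Let $P$ be HPD and $0\le r<n/2$. Suppose that $\sigma_{r+1}\le1$ and $\sigma_{n-r}\ge1/\kappa$. Then, for every real $\phi$, each of the matrices*
$$P-\operatorname{Her}(e^{i\phi}A),\qquad\kappa A^*H^{-1}A-P$$
*has at most $r$ negative eigenvalues.*

*Proof* Put $\tilde A=P^{-1/2}AP^{-1/2}$. On a subspace of codimension $r$ we have $|\tilde Ax|\le|x|$, and hence $|\tilde A[x]|\le|x|^2$. This proves the first assertion.

The same argument for $\tilde A^{-1}$ shows that $\kappa P^{-1}-\operatorname{Her}(e^{i\theta/2}A^{-1})$ has at most $r$ negative eigenvalues. Now
$$\operatorname{Her}(e^{i\theta/2}A^{-1})=A^{-1}HA^{-*}=G^{-1},\qquad G:=A^*H^{-1}A .$$
The numbers of negative eigenvalues of $\kappa P^{-1}-G^{-1}$ and of $\kappa G-P$ both equal the number of eigenvalues of $G^{-1}P$ exceeding $\kappa$. ∎

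For $\nu\in\{0,\rho\}$, define
$$G_\nu=(1-\gamma)\kappa_*\,A_0^*K_\nu^{-1}A_0 .$$

**Lemma 3.2** *We have $\|A\|\le\beta$ and $\|G_\nu\|\le\beta$. There are real numbers $\phi_1,\phi_2$ such that*
$$\operatorname{Her}(e^{i\phi_k}A_0)[v_k]\ge4\Big(1-\frac\gamma4\Big)\kappa_*\quad(k=1,2),\qquad G_\nu[v_k]\le4\Big(1-\frac{3\gamma}4\Big)\kappa_*\quad(k=3,4).$$

*Proof* First, $\|A\|\le\frac12+4\Lambda+\frac t2\le\beta$. For $k=1,2$, we have $|A_0[v_k]|=4\sqrt{1+\rho^2t^2}\ge4\rho\kappa_*$. Choose $\phi_k$ to make $e^{i\phi_k}A_0[v_k]$ positive.

Put $\zeta=i\rho t-\nu$, so that $|\zeta|\le\kappa_*$ and $A_0=e^{i\theta/2}(K_\nu+\zeta C)$. Then
$$A_0^*K_\nu^{-1}A_0=K_0-\nu C+|\zeta|^2CK_\nu^{-1}C,\qquad (CK_\nu^{-1}C)[x]=\max_{y\ne0}\frac{|y^*Cx|^2}{K_\nu[y]} .$$
By (10) and statement 1 of Lemma 2.1, $CK_\nu^{-1}C\preceq(4/\gamma)E$. Thus
$$\|A_0^*K_\nu^{-1}A_0\|\le1+4\Lambda+2\kappa_*^2/\gamma\le N\kappa_*^2/\gamma,$$
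and $\|G_\nu\|\le\beta$. For $k=3,4$, statement 3 gives
$$(A_0^*K_\nu^{-1}A_0)[v_k]\le4+\kappa_*^2\ell/\Lambda=4+\gamma .$$
Finally, $(1-\gamma)(1+\gamma/4)\le1-3\gamma/4$. ∎

The main theorem allows a positive semidefinite correction of low rank in addition to the sparse part.

**Theorem 3.1** *Let $A$ be given by (11). Let $P=P_0+R$ be HPD, where*
$$P_0\succeq0,\qquad R\succeq0,\qquad\operatorname{nnz}(P_0)\le\eta^2n^2,\qquad\operatorname{rank}R\le\eta n .$$
*Then $\kappa(A,P)>(1-\gamma)\kappa_*$.*

*Proof* Suppose otherwise, and scale $P$ so that $\sigma_1=1$. Lemma 3.1 with $r=0$ gives, for $\nu=0$,
$$\operatorname{Her}(e^{i\phi}A)\preceq P\preceq\widehat G_\nu\qquad\text{for all real }\phi.\tag{12}$$
We show that (12) is impossible for either value of $\nu$.

Take traces against $\widehat V_k\succeq0$, using the left inequality for $k=1,2$ and the right one for $k=3,4$. By (5) and Lemma 3.2,
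$$\operatorname{tr}(P\widehat Y)\ge8m\kappa_*\Big(1-\frac\gamma4\Big)-8m\kappa_*\Big(1-\frac{3\gamma}4\Big)=4\gamma\kappa_*m.\tag{13}$$

On the other hand, (12) implies $\|P_0\|\le\beta$ and $\|R\|\le\beta$. By (6), the Cauchy–Schwarz inequality and $\|P_0\|_F\le\beta\sqrt n$,
$$\operatorname{tr}(P_0\widehat Y)\le\frac4{\sqrt m}\cdot\eta n\cdot\beta\sqrt n=4\sqrt N\,\beta\eta n\le\beta N\eta n .$$
Also $\operatorname{tr}(R\widehat Y)\le\|\widehat Y\|\operatorname{tr}R\le\beta N\eta n$. By (9), $\operatorname{tr}(P\widehat Y)\le2\gamma\kappa_*m$, which contradicts (13). ∎

**Remark 3.1** Fix $\epsilon$ and $0<c<1$. Among systems satisfying (2) with at most 33 nonzeros per row in $A$, consider the worst value of the best condition number attainable with $n^{2-c}$ nonzeros. By (4) and Theorem 3.1, this value tends to $\kappa_*$ along our sequence of orders $n$. The parameter $\epsilon$ may also grow with $n$. If $\epsilon\le n^\alpha$ and $\gamma$ is fixed, the threshold $\eta^2n^2$ is at least $n^{2-4\alpha-o(1)}$.

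An incomplete factorization may have a sparse factor but a dense product. This case is covered as well.

**Corollary 3.1** *If $P=LL^*$ is HPD and $\operatorname{nnz}(L)\le(\eta n)^{3/2}$, then $\kappa(A,P)>(1-\gamma)\kappa_*$. The factor $L$ need not be square or triangular.*

*Proof* At most $\eta n$ columns of $L$ have more than $\sqrt{\eta n}$ nonzeros. Their outer products form $R$. The other columns form $P_0$, with $\operatorname{nnz}(P_0)\le\sqrt{\eta n}\operatorname{nnz}(L)\le\eta^2n^2$. ∎

For the real form $\mathcal A$, one may use two different diagonal blocks. The choice $\operatorname{diag}(T,T+WT^{-1}W)$ is robust [19], and it is sparse when $T$ is diagonal and $W$ has few nonzeros per row. For general sparse $T$, it has no sparse block diagonal substitute.

**Theorem 3.2** *Let $A$ be given by (11), and let $\mathcal P=\operatorname{diag}(P_1,P_2)$ be SPD, with blocks of order $n$ and $\operatorname{nnz}(\mathcal P)\le\eta^2n^2$. Then $\kappa(\mathcal A,\mathcal P)>(1-\gamma)t$.*

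*Proof* Suppose that $\kappa=\kappa(\mathcal A,\mathcal P)\le(1-\gamma)t$. After scaling, $\mathcal P\succeq\pm\mathcal A$ and $\kappa\mathcal P^{-1}\succeq\pm\mathcal A^{-1}$. Put $P=(P_1+P_2)/2$.

Test $\mathcal P\succeq\mathcal A$ with $(x\cos\psi,x\sin\psi)$, test $\mathcal P\succeq-\mathcal A$ with $(-x\sin\psi,x\cos\psi)$, and add. The result is $P\succeq T\cos2\psi+W\sin2\psi$ for all $\psi$. This is the left inequality in (12).

The diagonal blocks of $\mathcal A^{-1}$ are $\pm(T+WT^{-1}W)^{-1}$. Hence, for $j=1,2$,
$$P_j\preceq\kappa(T+WT^{-1}W)=\kappa A^*T^{-1}A\preceq\widehat G_\rho,$$
where we used $T=(t/\kappa_*)\widehat K_\rho$. Thus $P$ satisfies (12) with $\nu=\rho$, and $\operatorname{nnz}(P)\le\eta^2n^2$. The proof of Theorem 3.1 excludes this. ∎

A large condition number can be harmless when it comes from a few outliers. The next theorem shows that this is not the situation here.

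**Theorem 3.3** *Let $A$ be given by (11). Let $P$ be HPD and $r\ge0$ an integer, with*
$$\operatorname{nnz}(P)\le\frac{\eta^2n^{3/2}}8,\qquad r\cdot\operatorname{nnz}(P)\le\frac{\eta^2n^2}{64}.$$
*Then $\sigma_{r+1}/\sigma_{n-r}>(1-\gamma)\kappa_*$.*

*Proof* Suppose otherwise, and scale $P$ so that $\sigma_{r+1}=1$. By Lemma 3.1, each of $P-\operatorname{Her}(e^{i\phi}A)$ and $\widehat G_0-P$ has at most $r$ negative eigenvalues. Put $d=8\operatorname{nnz}(P)/(\eta n)$. Then $1\le d\le\eta\sqrt n$ and $rd\le\eta n/8$.

Discard the rows with more than $d$ nonzeros. There are at most $\eta n/8$ of them. Next discard the remaining rows with $P_{xx}>\beta$. There are at most $rd$ of these. Otherwise a greedy selection would give a diagonal principal submatrix of $P$ of order $r+1$, with diagonal entries exceeding $\beta$. On those coordinates, $\widehat G_0-P$ would be negative definite.

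Altogether we discard $h\le\eta n/4$ rows. Let a prime denote the removal of these rows and columns, as in (8). Then $P'\succeq0$ has entries of modulus at most $\beta$, with at most $d$ nonzeros per row. So $\|P'\|\le d\beta$.

The matrices $(P-\operatorname{Her}(e^{i\phi}A))'$ and $(\widehat G_0-P)'$ have at most $r$ negative eigenvalues, each at least $-d\beta$. Their traces against $\widehat V_k$ are therefore at least $-rd\beta N$. Apply (8) to $\operatorname{Her}(e^{i\phi_k}A)$ and $\widehat G_0$, and repeat the derivation of (13). By (9),
$$\operatorname{tr}(P'\widehat Y)\ge4\gamma\kappa_*m-4(rd+2h)\beta N\ge\frac32\gamma\kappa_*m .$$
But (7) and (9) give
$$\operatorname{tr}(P'\widehat Y)\le\frac{4d}{\sqrt m}\,n\beta\le4\sqrt N\,\beta\eta n\le\gamma\kappa_*m,$$
a contradiction. ∎

In practice, $P$ is often replaced by a spectrally equivalent operator. No iteration bound that is independent of $\epsilon$ can hold for all such replacements.

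**Corollary 3.2** *Take $\gamma=1/2$ in (11). Let $P$ be SPD with $\operatorname{nnz}(P)\le\eta^2n^{3/2}/8$, and put $\mathcal P=\operatorname{diag}(P,P)$. Let $k\ge1$ satisfy $11^k\le\kappa_*/2$. Then there are an SPD matrix $\tilde{\mathcal P}$ with $\frac12\mathcal P\preceq\tilde{\mathcal P}\preceq\mathcal P$ and a right-hand side with the following property. After $k$ steps from the zero initial guess, MINRES for $\mathcal A$ preconditioned by $\tilde{\mathcal P}$ has relative residual at least $1/2$ in the $\tilde{\mathcal P}^{-1}$-norm.*

*Proof* Since $\operatorname{nnz}(P)\ge n$, we have $\sqrt n/8\ge\eta^{-2}\ge k$. So Theorem 3.3 applies with $r=k$. Put $\mu=\sigma_n$, and let $s_1\le\dots\le s_k$ be the $k$ largest singular values. Then $s_1\ge11^k\mu$.

Rescale $\mathcal P$ along the eigenvectors of the pencil $(\mathcal A,\mathcal P)$ so that $s_j$ becomes $\lambda_j=(1+j/k)s_j$. This defines $\tilde{\mathcal P}$, and $|\lambda_l-\lambda_j|\ge\lambda_l|l-j|/(2k)$ for all $l,j$.

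For a polynomial $p$ of degree at most $k$ with $p(0)=1$, Lagrange interpolation at $0,\lambda_1,\dots,\lambda_k$ gives $p(\mu)-\sum_{j=1}^kc_jp(\lambda_j)=c_0$. The coefficients do not depend on $p$, and
$$c_0=\prod_j\Big(1-\frac\mu{\lambda_j}\Big)\ge\frac{10}{11},\qquad\sum_{j=1}^k|c_j|\le11^{-k}\sum_{j=1}^k\frac{(2k)^{k-1}}{(j-1)!\,(k-j)!}\le\frac{(4e)^k}{4\cdot11^k}\le\frac14 .$$
Choose the preconditioned right-hand side to have squared components $1,|c_1|,\dots,|c_k|$ along the eigenvectors for $\mu,\lambda_1,\dots,\lambda_k$. By the Cauchy–Schwarz inequality, the relative residual is at least $c_0/(1+\sum_{j\ge1}|c_j|)\ge8/11$. ∎

## 4 The real symmetric indefinite case

Let $W$ be real, symmetric and nonsingular. Let $a$ and $b$ be its smallest and largest singular values, and put $\kappa_2(W)=b/a$. For $a\le w\le b$,
$$\frac1{a+b}\le\frac w{w^2+ab}\le\frac1{2\sqrt{ab}} .$$
Therefore
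$$\kappa(W,\,W^2+abI)\le\sqrt{\kappa_2(W)}.\tag{14}$$
This preconditioner has $O(n)$ nonzeros if $W$ has a bounded number of nonzeros per row. We show that the square root cannot be improved.

The proof of Theorem 3.1 does not apply directly, since a good preconditioner need no longer be bounded. For example, $\operatorname{diag}(\lambda,1/\lambda)$ gives condition number 1 for $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, for every $\lambda>0$. We remove this freedom by constructing an indefinite matrix whose inverse is positive on all sufficiently sparse vectors.

Fix $0<\tau\le1/5$. In this section,
$$W=\widehat{W_0},\qquad W_0=C+\tau E+\frac{2\ell}\tau D .\tag{15}$$
This matrix has at most 33 nonzeros per row. It is indefinite, because $W_0[v_1]=4(1+\tau)$ and $W_0[v_2]=-4(1-\tau)$.

**Lemma 4.1** *The matrix $W_0$ is nonsingular, $\|W_0\|\le2N/\tau$, $\|W_0^{-1}\|\le N/\tau$, and*
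$$W_0^{-1}+\frac1{8\tau}Y\succeq\frac\tau{4N}I+\frac1{8\tau}V_1 .\tag{16}$$

*Proof* Put $U=W_0+\frac{1-\tau}2(Ev_2)(Ev_2)^T$. Since $|Ev_2|^2=2$, both $\|W_0\|$ and $\|U\|$ are at most $2+8\ell/\tau\le2N/\tau$.

We first show that $U$ is positive definite. For real $y$, set $\xi_j=(y_{j,\ell}+y_{j,0})/2$ and $\omega_j=(y_{j,\ell}-y_{j,0})/2$. Then
$$E[y]=|\xi|^2+|\omega|^2,\qquad4|\omega|^2\le\ell D[y],\qquad y^TEv_2=\xi_1-\xi_2+\xi_3-\xi_4 .$$
Moreover,
$$C[y]\ge(\xi_1+\xi_3)(\xi_2+\xi_4)-2|\xi||\omega|-|\omega|^2\ge-\frac14(y^TEv_2)^2-\frac\tau2|\xi|^2-\frac3\tau|\omega|^2 .$$
With statement 4 of Lemma 2.1, this gives
$$U\succeq\frac\tau2E+\frac\ell\tau D\succeq\frac\tau NI .$$

We have $W_0v_2=-(1-\tau)Ev_2$ and $Uv_2=(1-\tau)Ev_2$. Multiplication by $W_0$ now verifies that
$$W_0^{-1}=U^{-1}-\frac{V_2}{2(1-\tau)} .$$
Both terms on the right are semidefinite, with opposite signs and norms at most $N/\tau$. Hence $\|W_0^{-1}\|\le N/\tau$.

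By Lemma 2.1, $v_3$ and $v_4$ are $U$-orthogonal and $U[v_3]=U[v_4]=4\tau$. Bessel's inequality gives $U^{-1}\succeq(V_3+V_4)/(4\tau)$. Consequently,
$$W_0^{-1}+\frac Y{8\tau}\succeq\frac12U^{-1}+\frac{V_1}{8\tau}+\Big(\frac1{8\tau}-\frac1{2(1-\tau)}\Big)V_2 .$$
The last coefficient is nonnegative because $\tau\le1/5$. Since $\|U\|\le2N/\tau$, (16) follows. ∎

**Theorem 4.1** *The matrix $W$ in (15) satisfies $\kappa_2(W)\le2\tau^{-2}\log^2n$. Every HPD matrix $P$ with*
$$\operatorname{nnz}(P)\le\frac{\tau^6n^{3/2}}{64\log^6n}$$
*satisfies*
$$\kappa(W,P)\ge\frac1{4\tau\log n}\ge\frac{\sqrt{\kappa_2(W)}}{6\log^2n}.$$

*Proof* The bound on $\kappa_2(W)$ follows from Lemma 4.1, and it implies the last inequality. Write $\kappa=\kappa(W,P)$, and scale $P$ so that the eigenvalues of $P^{-1}W$ have moduli in $[1/\kappa,1]$. Then
$$W\preceq P,\qquad W^{-1}\preceq\kappa P^{-1}.\tag{17}$$

Put $d=\tau^2\sqrt m/(4N)$. By (7) and (16), every $X\succeq0$ with at most $d$ nonzeros per row satisfies
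$$\operatorname{tr}(XW^{-1})\ge\frac\tau{8N}\operatorname{tr}X+\frac1{8\tau}\operatorname{tr}(X\widehat V_1).\tag{18}$$
Discard the rows and columns of $P$ with more than $d$ nonzeros, and use primes as in (8). Since $16\le N\le\log n$, the number $h$ of discarded rows satisfies
$$h\le\frac{\operatorname{nnz}(P)}d\le\frac{\tau^4n}{64N^4}.\tag{19}$$

*The retained columns are bounded.* Let $f=Pe_x$ be a retained column. Applying (18) to $X=ff^*$, and then (17), gives
$$\frac\tau{8N}|f|^2\le W^{-1}[f]\le\kappa P_{xx}\le\kappa|f| .$$
Hence $\|P'\|_F\le8N\kappa\sqrt n/\tau$.

*An upper bound for $\operatorname{tr}(P'W^{-1})$.* Put $Z=(P')^{1/2}W^{-1}(P')^{1/2}$. Among the vectors $u$ supported on the retained coordinates, those for which $Pu$ vanishes on the discarded coordinates form a subspace of codimension at most $h$. For such $u$, we have $P'u=Pu$, and (17) gives
$$Z[(P')^{1/2}u]=W^{-1}[Pu]\le\kappa P[u]=\kappa\,|(P')^{1/2}u|^2 .$$
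The matrix $(P')^{1/2}$ is invertible on the retained coordinates, and $Z$ vanishes on the others. So at most $h$ eigenvalues of $Z$ exceed $\kappa$. Their sum is at most $\sqrt h\,\|Z\|_F$, and
$$\|Z\|_F^2=\operatorname{tr}\big((P'W^{-1})^2\big)\le\|P'\|_F^2\,\|W^{-1}\|^2 .$$
By (19),
$$\operatorname{tr}(P'W^{-1})=\operatorname{tr}Z\le\kappa n+\sqrt h\,\frac{8N^2\kappa\sqrt n}{\tau^2}\le2\kappa n.\tag{20}$$

*A lower bound for the same trace.* From (17) we have $P'\succeq W'$. By (5), (8) and (19),
$$\operatorname{tr}(P'\widehat V_1)\ge\operatorname{tr}(W'\widehat V_1)\ge4(1+\tau)m-\frac{4hN^2}\tau\ge4m .$$
Applying (18) to $X=P'$ gives $\operatorname{tr}(P'W^{-1})\ge m/(2\tau)$. Comparison with (20) yields $\kappa\ge1/(4N\tau)\ge1/(4\tau\log n)$. ∎

**Corollary 4.1** *Fix $0<\alpha<1/12$ and take $\tau=n^{-\alpha}$. As $\ell\to\infty$, the matrices (15) satisfy $\kappa_2(W)=n^{2\alpha+o(1)}$. The infimum of $\kappa(W,P)$ over HPD matrices with at most $n^{3/2-6\alpha}/(64\log^6n)$ nonzeros is $n^{\alpha+o(1)}$.*

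*Proof* The preconditioner in (14) has at most $33^2n$ nonzeros, so it is admissible for large $n$. By Theorem 4.1 and (14),
$$\frac{n^\alpha}{4\log n}\le\inf_P\kappa(W,P)\le\sqrt{\kappa_2(W)}\le\sqrt2\,n^\alpha\log n .\qquad∎$$

## 5 Conclusions

For the complex symmetric systems (1)–(2), the worst-case condition number of VPMHSS cannot be improved by any fixed factor unless the HPD preconditioner is nearly dense. Its growth with the indefiniteness is therefore a consequence of sparsity. For real symmetric indefinite systems, the corresponding limit is the square root of the original condition number, up to logarithmic factors and below the threshold of Theorem 4.1.

The bounds also apply to an implicit HPD preconditioner that is spectrally equivalent to a sparse one, with the loss of the equivalence constant. They do not cover general multilevel operators, products of several sparse solves, or non-Hermitian preconditioners. They also do not exclude fast Krylov convergence caused by exact clustering of eigenvalues. Our only bound on iteration counts is the logarithmic one in Corollary 3.2. It remains open whether the exponent $3/2$ in Theorem 4.1 can be raised to 2 by another construction, and whether Theorem 3.2 extends to all SPD preconditioners of order $2n$.
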